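# Learning to Match from a Single Market: Minimax Rates at Every Level of Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse optimal transport is usually analyzed as if observed couples were independent draws from a population plan. Under limited supply they are dependent: $n$ users compete for $n$ items, and one permutation is observed. We determine how accurately this permutation reveals the direction of the interaction matrix, for every value $\lambda\in[1,\infty]$ of the regularization parameter. For bilinear costs in dimension $d\ge3$, the minimax error is, up to constant factors,
$$\max\Big\{\,n^{-1},\ \big(n+\lambda n^{1-2/d}\big)^{-1/2}\Big\}.$$
The rate has transitions at $\lambda=n^{2/d}$ and $\lambda=n^{1+2/d}$. It improves as the regularization vanishes, even when the limiting population plan does not identify the matrix. A local pseudo-likelihood estimator attains it without knowing the marginals, and the same upper bound holds for nonlinear kernel costs. For unregularized markets we also allow missing, perturbed and adversarially corrupted records.

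## 1 Introduction

Admissions, hiring, marriage and ride hailing all allocate partners who can be taken only once. Since Becker (1973), such markets have been modeled by optimal assignment. Li, Ye, Zhou and Zha (2019) proposed to learn the underlying cost, in the kernel form $f(u^\top Av)$, by inverting regularized optimal transport, and then to predict new matchings with it. They identified limited supply as the feature that separates matching from recommendation. They also noted that a finite sample has fluctuating marginals, which they treated as a source of error.

The statistical theory that followed takes the couples to be independent samples from a population plan. This has two drawbacks.

- The sampled individuals never compete with each other, so limited supply acts only on the population.
- Information can disappear together with the noise. If both sides have the same feature distribution, every positive definite $A$ gives the same unregularized plan for the cost $-u^\top Av$. No number of independent couples can then distinguish these matrices.

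We keep the supply constraint in the data. We draw $n$ users and $n$ items and observe one matching, whose probability is proportional to $\exp(-\lambda\times\text{total cost})$. The case $\lambda=\infty$ is Becker's optimal assignment. We prove that the minimax error for the direction of $A$ is as follows.

| Regime | Range of $\lambda$ | Minimax error |
|---|---|---|
| Diffuse | $1\le\lambda\le n^{2/d}$ | $n^{-1/2}$ |
| Granular | $n^{2/d}\le\lambda\le n^{1+2/d}$ | $\lambda^{-1/2}\,n^{1/d-1/2}$ |
| Frozen | $n^{1+2/d}\le\lambda\le\infty$ | $n^{-1}$ |

There are no logarithmic gaps, and no identifiability condition is placed on the population plan. The first transition occurs when the noise falls to the scale of the spacing between individuals. The second occurs when the whole matching freezes onto the optimal assignment. Beyond the first transition, the random spacing between individuals improves the rate.

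Our approach compares nearly identical couples, which we call twins. Whether two such couples exchange partners is a logistic observation of the mixed derivative of the cost. The difficulty is to show that enough twins are close to indifferent, because the matching depends on all features and its normalizing constant is a permanent. We prove that a new couple can be inserted beside a typical existing one at a controlled loss of probability, uniformly in $\lambda$. A counting argument then produces the twins.

Section 2 reviews related work and Section 3 defines the model. Section 4 gives the estimator and the main theorems. Sections 5 and 6 derive the upper and lower bounds, and Section 7 concludes. Three auxiliary lemmas are proved in the appendices.

## 2 Related Work

### 2.1 Inverse Optimal Transport

Dupuy and Galichon (2014) estimate a bilinear surplus from a regularized plan. Li et al. (2019) add kernel costs and relax the marginal constraints. Andrade, Peyré and Poon (2024) prove finite-sample guarantees for independent couples at fixed regularization. Without regularization the problem is generally regarded as under-identified (Galichon and Henry, 2026).

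Peyré, Poon and Tron (2026) show that an unregularized population plan identifies a bilinear cost up to scale when the Hessians of its potential span the symmetric matrices. They bound the error from independent couples, and show that identification fails for Gaussian marginals and for uniquely optimal discrete plans. Our bounds need no spanning condition.

### 2.2 Matching and Random Permutations

Fox (2018) estimates matching games from pairwise stability inequalities. Our permutation model is the discrete Schrödinger bridge of Harchaoui, Liu and Pal (2024), whose mean coupling converges to the regularized plan for fixed $\lambda$. Duan, Lyu and Powell (2026) relate such permutations to Poisson tables conditioned on their margins.

The closest statistical results are those of Mukherjee (2016) and Mukherjee and Tagami (2023). They use Besag's (1975) pseudo-likelihood over pairwise swaps, and obtain the rate $n^{-1/2}$ for a fixed parameter on a one-dimensional grid. Our estimator is a localized version of theirs. The new results are the uniformity in $\lambda$, the faster regimes and the matching lower bound.

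### 2.3 Insertion and Deletion

Our deletion inequality and counting argument are finite-market analogues of the correlation bounds of Ruelle (1969) and the identity of Nguyen and Zessin (1979) for Gibbs point processes. Lemma 5 uses the classical path exchange behind graphical condensation (Kuo, 2004).

## 3 Background and Preliminaries

Fix $d\ge3$ and $L\ge d$, and let $\Omega=[0,1]^d$. The user and item distributions $\mu,\nu$ have densities on $\Omega$ with values in $[1/L,L]$. Write $\rho=\mu\otimes\nu$.

### 3.1 Regularized Matching in a Finite Market

Draw users $U=(u_1,\dots,u_n)$ from $\mu$ and items $V=(v_1,\dots,v_n)$ from $\nu$, all independently. Given a cost $c$ and $\lambda\in[1,\infty)$, put $K=e^{-\lambda c}$ and draw a permutation by
$$\mathbb P(\sigma\mid U,V)=\frac{\prod_iK(u_i,v_{\sigma(i)})}{Z(U,V)},\qquad Z(U,V)=\sum_\sigma\prod_iK(u_i,v_{\sigma(i)}).\tag{1}$$
For $\lambda=\infty$, $\sigma$ minimizes the total cost.

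We observe the couples $z_i=(u_i,v_{\sigma(i)})$. Unless $\sigma$ is displayed, items are reindexed so that $z_i=(u_i,v_i)$. For finite $\lambda$, the vector $\mathbf z=(z_1,\dots,z_n)$ has density $n!\,G_n$ with respect to $\rho^{\otimes n}$, where
$$G_n(\mathbf z)=\frac{\prod_iK(z_i)}{Z(U,V)}.$$
This law is exchangeable and treats the two sides symmetrically.

Adding a couple $z'$ multiplies $Z$ by at least $K(z')$, so $G_{n+1}(\mathbf z,z')\le G_n(\mathbf z)$. Iterating gives the *deletion inequality*: for $F\ge0$,
$$\mathbb E\,F(z_1,\dots,z_m)\le n^{m-1}\sup_{z_1}\int F\,d\rho(z_2)\cdots d\rho(z_m).\tag{2}$$

### 3.2 Cost Function via Kernel Representation

The link $f\in C^\infty(\mathbb R)$ is known, and we assume
$$f'(s)\ne0\quad\text{and}\quad(sf'(s))'\ne0\qquad\text{for }|s|\le d.$$
This covers linear links and the polynomial kernels $(\gamma s+c_0)^m$ with $0<m\gamma d<c_0$. The cost is
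$$c=b\,c_A,\qquad c_A(u,v)=f(u^\top Av),$$
where $b\in[1/L,L]$ and $A\in\mathcal A$ are unknown. Here $\mathcal A$ consists of the $d\times d$ matrices with $\|A\|_F=1$ and all singular values at least $1/L$. For a linear link, $bA$ is the interaction matrix and $A$ is its direction.

Constants $C$ and $\kappa$, with or without subscripts, are positive and may change between statements. They depend only on $d,L,f$ and on the confidence parameter $\delta$ where one appears. The norm $\|\cdot\|$ is the operator norm.

For a smooth function $g$, let $H_g=-\nabla^2_{uv}g$, and abbreviate $H_A=H_{c_A}$. The effect of exchanging partners between $z=(u,v)$ and $z'=(u',v')$ is
$$\Delta g(z,z')=g(u,v')+g(u',v)-g(u,v)-g(u',v').$$
With $\xi=u'-u$ and $\eta=v'-v$,
$$\Delta g(z,z')=\int_0^1\!\!\int_0^1\xi^\top H_g(u+s\xi,v+t\eta)\,\eta\,ds\,dt.\tag{3}$$

**Lemma 1.** *There is a constant $\Lambda$ such that every $c=bc_A$ has derivatives of orders one to three bounded by $\Lambda$ on $\Omega^2$, and*
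$$|\nabla_uc(u,v)-\nabla_uc(u,v')|\ge|v-v'|/\Lambda.$$
*The same holds with the sides exchanged. In particular, the singular values of $H_c$ lie in $[1/\Lambda,\Lambda]$.*

**Proof.** The upper bounds follow from smoothness. Let $s=u^\top Av\in[-d,d]$ and $y=\nabla_uc=bf'(s)Av$. Since $u^\top y=bsf'(s)$, the number $s$ is a Lipschitz function of $y$. Hence so is $v=A^{-1}y/(bf'(s))$. ∎

By Lemma 1, the cost difference between two distinct permutations has nonvanishing gradient in some $u_i$. The optimal assignment is therefore almost surely unique. For fixed $n$, the law (1) converges to it in total variation as $\lambda\to\infty$.

## 4 Learning to Match

### 4.1 Kernel Inference from Twins

Define
$$h=\frac1{\lfloor\min(n^{1/d},\lambda^{1/2})\rfloor},\qquad J=\lceil nh^d\rceil,\qquad\beta=\lambda h^2.$$
We will use the elementary facts
$$\beta\ge1,\qquad J\le2nh^d,\qquad n\beta\asymp n+\lambda n^{1-2/d},\qquad\beta>4\ \Rightarrow\ h=\frac1{\lfloor n^{1/d}\rfloor}\le2n^{-1/d}.\tag{4}$$

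Split $\Omega$ into cubic cells of side $h$. Give each user an independent uniform label in $\{1,\dots,J\}$. A *bin* consists of the users with a given cell and label. If a bin has exactly two users and their items are within distance $h$, its two couples form a *twin*. Different twins are disjoint.

Let $\psi(\theta)=\log(1+e^{-\theta})$. For finite $\lambda$, let $(\hat b,\hat A)$ minimize
$$\mathcal L(b',B)=\sum_{\text{twins }\{z,z'\}}\psi\big(\lambda b'\,\Delta c_B(z,z')\big)$$
over $[1/L,L]\times\mathcal A$. Evaluating this loss takes $O(n)$ operations and involves no transport computation.

For $\lambda=\infty$, let $\hat A$ be any $B\in\mathcal A$ with $\Delta c_B(z_i,z_j)\ge0$ for all $i,j$. The true $A$ is one such matrix.

### 4.2 The Minimax Rate

Put
$$\varepsilon_{n,\lambda}=\max\Big\{n^{-1},\ (n+\lambda n^{1-2/d})^{-1/2}\Big\}.$$

**Theorem 2 (upper bound).** *For every $\delta\in(0,1)$ there is $C$ such that, for all $n$, all $\lambda\in[1,\infty]$ and all admissible $\mu,\nu,b,A$, with probability at least $1-\delta$,*
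$$\|\hat A-A\|_F\le C\varepsilon_{n,\lambda}.$$
*For finite $\lambda$, on the same event, $|\hat b-b|\le C\sqrt{\beta/n}$.*

**Theorem 3 (lower bound).** *Let $f(s)=-s$, and let $\mu=\nu$ be uniform and known. There is $\kappa>0$ such that, for all $n$, all $\lambda\in[1,\infty]$ and every estimator $\tilde A$,*
$$\sup_{b,A}\ \mathbb P\big(\|\tilde A-A\|_F\ge\kappa\,\varepsilon_{n,\lambda}\big)\ge\frac14.$$

The frozen regime also marks the end of information about the scale $b$. Theorem 2 estimates $b$ consistently when $\lambda\ll n^{1+2/d}$. Proposition 14 shows that, in the setting of Theorem 3, the values $b$ and $b/2$ can be indistinguishable when $\lambda\gg n^{1+2/d}$.

### 4.3 Noisy and Incomplete Records

Let $\lambda=\infty$, and suppose that each couple is recorded independently with probability $q\in(0,1]$. An adversary who sees everything then moves each recorded feature vector by at most $\tau$ within $\Omega$, and replaces at most $k$ records arbitrarily.

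Call $B\in\mathcal A$ *compatible* if one can discard at most $k$ records, and move each remaining feature vector by at most $\tau$ within $\Omega$, so that $\Delta c_B\ge0$ for every two remaining records. The true $A$ is compatible.

**Theorem 4.** *For every $\delta\in(0,1)$ there is $C$ such that, with probability at least $1-\delta$, every compatible $B$ satisfies*
$$\|B-A\|_F\le C\Big(\frac{k+1}{q^2n}+\tau n^{1/d}\Big).$$

### 4.4 Predicting a New Matching

Consider any new market with features in $\Omega$. An assignment optimal for $c_{\hat A}$ has excess $c_A$-cost per couple at most $2\|c_{\hat A}-c_A\|_\infty$. On the event of Theorem 2 this is $O(\varepsilon_{n,\lambda})$, simultaneously for all new markets.

## 5 Derivation of the Upper Bounds

### 5.1 Inserting a Couple

In Sections 5.1 and 5.2, $\lambda$ is finite unless stated otherwise. We write $U+u$ for a list with $u$ appended.

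**Lemma 5.** *For lists $U,V$ of equal length,*
$$\begin{aligned}Z(U+u+u',V+v+v')\,Z(U,V)\le{}&Z(U+u,V+v)\,Z(U+u',V+v')\\&+Z(U+u,V+v')\,Z(U+u',V+v).\end{aligned}$$

**Proof.** See Appendix A. ∎

Let $P_{ij}$ be the probability, in a fresh draw from (1) with the same features, that $u_i$ receives $v_j$. The next lemma says that a typical user's alternatives to its observed partner are few and close.

**Lemma 6.** *For every $\delta>0$ there are $a,M_0>0$ such that, for each $i$, with probability at least $1-\delta$,*
$$P_{ii}\ge\frac1{M_0J},\qquad\sum_jP_{ij}\,e^{2\lambda\Lambda ah|v_j-v_i|}\le M_0,\qquad\sum_jP_{ji}\,e^{2\lambda\Lambda ah|u_j-u_i|}\le M_0.$$

**Proof.** By symmetry it suffices to prove the first two bounds for $i=1$, with failure probability $O(\delta)$. We return to the original indexing, in which $u_1$ has partner $v_{\sigma(1)}$. Given the items, $\sigma(1)$ is uniform, because the users are exchangeable.

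*Step 1: a convexity estimate.* Condition on all features except $u_1=x$. The probability that user 1 receives item $j$ is $p_j=e^{\lambda(\phi_j(x)-\phi(x))}$, where
$$\phi_j(x)=\tfrac\Lambda2|x|^2-c(x,v_j)+w_j,\qquad\phi=\lambda^{-1}\log\sum_je^{\lambda\phi_j},$$
and $w_j$ does not depend on $x$. Each $\phi_j$ is convex and $C$-Lipschitz on $\Omega$. Extend it to $\mathbb R^d$ as the supremum of its tangent planes. Then $\phi$ is convex and $C$-Lipschitz on $\mathbb R^d$.

Let $y_j=\nabla\phi_j(x)$, let $\mathbf e$ be a coordinate vector, and let $s>0$. Convexity gives
$$\sum_jp_je^{\pm\lambda s\,\mathbf e^\top y_j}\le e^{\lambda(\phi(x\pm s\mathbf e)-\phi(x))}.$$
Multiplying the two inequalities,
$$\sum_{j,l}p_jp_l\,e^{\lambda s\,\mathbf e^\top(y_j-y_l)}\le\exp\big(\lambda[\phi(x+s\mathbf e)+\phi(x-s\mathbf e)-2\phi(x)]\big).$$
The bracket is nonnegative. Its integral along a line parallel to $\mathbf e$ equals $s^2$ times the total mass of the second derivative of $\phi$ on that line, and so is at most $Cs^2$. Thus, outside a set of $x$ of $\mu$-measure $\delta$, all $d$ brackets are at most $Cs^2/\delta$.

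By Lemma 1, some coordinate of $y_j-y_l$ has absolute value at least $|v_j-v_l|/(\Lambda\sqrt d)$. Sum over coordinates and signs, rescale $s$, and apply Markov's inequality to $l=\sigma(1)$, whose conditional law is $p$. We obtain $R=R(\delta)\ge1$ such that, for each fixed $s>0$, with probability at least $1-2\delta$,
$$\sum_jp_j\,e^{\lambda s|v_j-v_{\sigma(1)}|}\le Re^{R\lambda s^2}.\tag{5}$$

*Step 2: the exponential moment.* If $\beta\le4$, take $s=h$ in (5) and $a\le1/(2\Lambda)$.

If $\beta>4$, then $h\le2n^{-1/d}$. For a small $\gamma=\gamma(\delta)$, with probability at least $1-\delta$ no other item lies within $\gamma h$ of $v_{\sigma(1)}$. Take $s=\gamma h/(2R)$. For $j\ne\sigma(1)$,
$$\tfrac s2|v_j-v_{\sigma(1)}|\le s|v_j-v_{\sigma(1)}|-Rs^2.$$
Hence (5) gives $\sum_jp_je^{\lambda s|v_j-v_{\sigma(1)}|/2}\le1+R$. It suffices to take $2\Lambda ah\le s/2$.

*Step 3: the probability of the observed partner.* Put $R_1=R+\log(3R)$. Call an item *central* if

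- the ball of radius $R_1h$ around it has $p$-mass greater than $1/2$, and
- at most $R_2J$ items lie within $2R_1h$ of it.

By (5) with $s=h$, and since $\beta\ge1$, the item $v_{\sigma(1)}$ has the first property with probability at least $1-2\delta$. By Markov's inequality, it has the second with probability at least $1-\delta$ if $R_2$ is large.

Any two central items are within $2R_1h$ of each other, so there are at most $R_2J$ of them. The probability that $v_{\sigma(1)}$ is central and $p_{\sigma(1)}<\delta/(R_2J)$ is therefore at most $\delta$. ∎

Call couple $i$ *$(a,M)$-flexible* if
$$G_{n+1}(\mathbf z,z')\ge\frac{G_n(\mathbf z)}{MJ}$$
for every $z'=(u',v')\in\Omega^2$ with $|u'-u_i|\le ah$, $|v'-v_i|\le ah$ and $\Delta c(z_i,z')\ge0$. Decreasing $a$ preserves flexibility.

**Proposition 7.** *For every $\delta>0$ there are $a,M>0$ such that each couple is $(a,M)$-flexible with probability at least $1-\delta$.*

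**Proof.** Work on the event of Lemma 6. Let $U',V'$ be the lists without couple $i$, and define
$$\Psi(u,v)=\frac{Z(U'+u,V'+v)}{K(u,v)\,Z(U',V')}.$$
Then $\Psi(z_i)=1/P_{ii}$. Apply Lemma 5 to $U',V'$, and use $K(u_i,v')K(u',v_i)\le K(z_i)K(z')$. This gives
$$\frac{G_n(\mathbf z)}{G_{n+1}(\mathbf z,z')}\le\Psi(z')+\frac{\Psi(u_i,v')\,\Psi(u',v_i)}{\Psi(z_i)}.\tag{6}$$

Let $\tilde z=(u,v)$ be any of $z'$, $(u_i,v')$ and $(u',v_i)$. In each case $\Delta c(z_i,\tilde z)\ge0$. Expanding over the partners of $u$ and $v$,
$$\Psi(\tilde z)=1+\sum_{j,l\ne i}e^{-\lambda\Gamma_{jl}(\tilde z)}\,\frac{Z(U'-u_l,V'-v_j)}{Z(U',V')},$$
where $\Gamma_{jl}(\tilde z)=c(u,v_j)+c(u_l,v)-c(u,v)$. Direct expansion and (3) give
$$\begin{aligned}\Gamma_{jl}(\tilde z)-\Gamma_{jl}(z_i)&=\Delta c(z_i,\tilde z)-\Delta c\big(z_i,(u,v_j)\big)-\Delta c\big(z_i,(u_l,v)\big)\\&\ge-\Lambda ah\,\big(|v_j-v_i|+|u_l-u_i|\big).\end{aligned}$$
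At $\tilde z=z_i$, the terms of the expansion divided by $\Psi(z_i)$ form the joint law of the partners of $u_i$ and $v_i$ under (1). The Cauchy–Schwarz inequality and Lemma 6 therefore give $\Psi(\tilde z)\le M_0\Psi(z_i)$.

The right side of (6) is thus at most $(M_0+M_0^2)M_0J$. ∎

### 5.2 Counting Informative Twins

Fix $a\le1/2$ and $M$, and put $r=ah$. A *pattern* is a measurable set $W$ of ordered pairs $(z,z')$, all satisfying
$$|u-u'|\le r,\qquad|v-v'|\le r,\qquad\Delta c(z,z')\ge0.$$
Write $W(z)=\{z':(z,z')\in W\}$. Let $N_W$ count the twins that belong to $W$ in at least one order.

A couple is *receptive* if it is $(a,M)$-flexible, its user is alone in its bin, and that user is farther than $r$ from the boundary of its cell.

**Proposition 8.** *Let $p,w>0$, and let $\mathcal E$ be the event that at least $pn$ receptive couples satisfy $\rho(W(z_i))\ge wh^{2d}$. For every integer $m\ge1$,*
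$$\mathbb P(\mathcal E,\ N_W<m)\le\frac{8Mm}{pwn}.$$

**Proof.** Consider a market of $n+1$ couples with the same $h$ and $J$. Let $\mathcal G$ be the event that $N_W\le m$ and that couple $n+1$ belongs to a twin counted by $N_W$. By exchangeability, $\mathbb P(\mathcal G)\le2m/(n+1)$.

Now take a labeled $n$-market in $\mathcal E\cap\{N_W<m\}$ and one of the receptive couples $i$ specified by $\mathcal E$. Append a couple in $W(z_i)$ with the same label as $i$. The result lies in $\mathcal G$. Different choices of $i$ give disjoint sets of extensions, since their bins differ.

The label has probability $1/J$. By flexibility, the density $(n+1)!\,G_{n+1}$ is at least $(n+1)/(MJ)$ times $n!\,G_n$. Using $J\le2nh^d$,
$$\mathbb P(\mathcal G)\ge\mathbb P(\mathcal E,N_W<m)\cdot pn\cdot\frac{wh^{2d}}J\cdot\frac{n+1}{MJ}\ge\frac{pw}{4M}\,\mathbb P(\mathcal E,N_W<m).$$
Comparing the two bounds proves the claim. ∎

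Two geometric lemmas provide patterns that distinguish $A$ from other matrices.

**Lemma 9.** *For all $\kappa_0,p>0$ there is $\kappa_1>0$ with the following property. If $A,B\in\mathcal A$ and $\|A+B\|_F\ge\kappa_0$, there are sets $S,T\subset\Omega$ with $\mu(S)+\nu(T)\le p/2$ such that*
$$\operatorname{dist}\big(H_B(u,v),\ \mathbb RH_A(u,v)\big)\ge\kappa_1\|B-A\|_F\qquad\text{for }u\notin S,\ v\notin T.$$

**Proof.** See Appendix B. ∎

**Lemma 10.** *Let $z=(u,v)$, with $u$ and $v$ farther than $r$ from $\partial\Omega$. Let $z'$ range over the points with $|u'-u|,|v'-v|\le r$, and evaluate $\Delta$ at $(z,z')$.*

*(a) Suppose $H_g$ is bounded by $C_0$ and $C_0$-Lipschitz, and $\operatorname{dist}(H_g(z),\mathbb RH_A(z))\ge\kappa_1$. There is $\kappa_2=\kappa_2(C_0,\kappa_1)>0$ such that, for $0<r,\gamma\le\kappa_2$,*
$$\rho\{z':\gamma r^2\le\Delta c_A\le2\gamma r^2,\ \Delta g\ge\kappa_2r^2\}\ge\kappa_2\gamma r^{2d}.$$

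*(b) There is $\kappa_3>0$ such that, for $r\le\kappa_3$,*
$$\rho\{z':\Delta c_A\ge0,\ \Delta c_{-A}\le-\kappa_3r^2\}\ge\kappa_3r^{2d}.$$

**Proof.** See Appendix C. ∎

**Proposition 11.** *For every $\delta>0$ there are $C,\kappa>0$ such that the following holds for all $\lambda\in[1,\infty]$ and each $\epsilon\in[C/n,\kappa]$. With probability at least $1-\delta$, there are at most $C$ families of twins, each of size at least $\kappa\epsilon n$, such that every $B\in\mathcal A$ satisfies one of these alternatives:*

*(i) For each sign $\pm$, some family consists of twins with*
$$\epsilon h^2\le\Delta c_A\le2\epsilon h^2,\qquad\pm\Delta(c_B-c_A)\ge\kappa\|B-A\|_F\,h^2.$$

*(ii) Some family consists of twins with $\Delta c_A\ge0$ and $\Delta c_B\le-\kappa h^2$.*

**Proof.** First let $\lambda$ be finite. By increasing $C$ we may assume that $n$ is large.

*A finite set of perturbations.* Choose $\kappa_0$ so that $\|A+B\|_F<\kappa_0$ implies $\sup_z\|H_B-H_{-A}\|\le\kappa_3/2$. Set $p=e^{-2L}/8$ and take $\kappa_1$ from Lemma 9. Let
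$$\mathcal D=\Big\{\pm\frac{c_B-c_A}{\|B-A\|_F}:\ B\in\mathcal A\setminus\{A\},\ \|A+B\|_F\ge\kappa_0\Big\}.$$
The fields $H_g$, $g\in\mathcal D$, are uniformly bounded and uniformly Lipschitz. Take the corresponding $\kappa_2$ from Lemma 10. By the Arzelà–Ascoli theorem there are $g_1,\dots,g_Q\in\mathcal D$, with $Q$ bounded independently of $A$, such that every $g\in\mathcal D$ satisfies $\sup_z\|H_g-H_{g_j}\|\le\kappa_2/2$ for some $j$. Let $S_j,T_j$ be the sets that Lemma 9 gives for $g_j$.

*Many receptive couples.* Every bin has probability at most $L/n$, so a user is alone in its bin with probability at least $e^{-2L}$. By the bounded differences inequality, at least $4pn$ users are alone, with probability $1-o(1)$. By Chebyshev's inequality, also with probability $1-o(1)$, for every $j$ at most $pn$ couples have a user in $S_j$ or an item in $T_j$.

Next choose $a\le\min(\kappa_2,\kappa_3,1/2)$ and $M$ so that, with probability at least $1-\delta p/4$, a given couple

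- is $(a,M)$-flexible,
- has its user farther than $r=ah$ from the boundary of its cell, and
- has its item farther than $r$ from $\partial\Omega$.

This is possible by Proposition 7, since the last two conditions fail with probability $O(a)$. By Markov's inequality, at most $pn$ couples fail these conditions, except with probability $\delta/4$.

*Counting.* Among pairs whose users and whose items are within $r$, define the patterns
$$W_j=\{\epsilon h^2\le\Delta c_A\le2\epsilon h^2,\ \Delta g_j\ge\kappa_2r^2\}\quad(1\le j\le Q),$$
$$W_0=\{\Delta c_A\ge0,\ \Delta c_{-A}\le-\kappa_3r^2\}.$$
Suppose $\epsilon\le\kappa_2a^2$, and apply Lemma 10 with $\gamma=\epsilon/a^2$. With probability at least $1-\delta/2$, the event $\mathcal E$ of Proposition 8 holds for all these patterns, with $w=\kappa_4\epsilon$ for a constant $\kappa_4$.

Apply Proposition 8 with $m=\lceil\kappa\epsilon n\rceil$. The additional probability that some pattern has fewer than $m$ twins is at most
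$$\frac{8M(Q+1)(\kappa\epsilon n+1)}{p\kappa_4\epsilon n}.$$
This is at most $\delta/2$ when $\kappa$ is small and $\epsilon n\ge C$ is large.

Take the twins of each pattern as a family, and decrease $\kappa$ if necessary. By (3) and the approximation by the $g_j$, alternative (i) holds when $\|A+B\|_F\ge\kappa_0$. Otherwise $W_0$ gives alternative (ii).

Finally, fix $n$ and let $\lambda\to\infty$. The bins and patterns are the same for all $\lambda\ge n^{2/d}$, so convergence in total variation gives the case $\lambda=\infty$. ∎

### 5.3 Proof of Theorem 2

The case $\lambda=\infty$ is Theorem 4 with $q=1$ and $k=\tau=0$. Assume that $\lambda$ is finite. We may also assume that $n$ is large, since otherwise both bounds are trivial.

Index the twins by $l$, and put
$$\theta_l=\lambda(\Delta c)_l,\qquad\mathcal S(g)=\sum_l\psi'(\theta_l)\,\lambda(\Delta g)_l.$$

**Lemma 12.** *We have*
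$$\mathbb E\,\mathcal L(b,A)\le\frac{Cn}\beta,\qquad\mathbb E\,\mathcal S(c)^2\le\frac{Cn}\beta,\qquad\mathbb E\sup_{B\in\mathcal A\setminus\{A\}}\frac{\mathcal S(c_B-c_A)^2}{\|B-A\|_F^2}\le Cn\beta.$$

**Proof.** We first show that
$$\mathbb E\sum_le^{-|\theta_l|/2}\le Cn/\beta.\tag{7}$$
This is trivial for $\beta\le4$. Otherwise $h\le2n^{-1/d}$ is small. Fix $z$ and $v'$. By Lemma 1, on the set $|u'-u|\le\sqrt d\,h$, the function $u'\mapsto\Delta c(z,z')$ has derivative at least $|v'-v|/(2\Lambda)$ in one fixed direction. The integral of $e^{-\lambda|\Delta c|/2}$ over these $u'$ is thus at most $Ch^{d-1}/(\lambda|v'-v|)$. Integrating over $|v'-v|\le h$ gives $Ch^{2d}/\beta$. By (2), the sum in (7) has expectation at most $Cn^3h^{2d}/\beta\le Cn/\beta$.

Now condition on the features, the labels, the partners of all users outside two-user bins, and the unordered pair of items assigned to each two-user bin. This determines which bins are twins. By (1), their orientations are independent, and an orientation with value $\theta_l$ has probability $1/(1+e^{-\theta_l})$. Reversing an orientation changes the sign of every $(\Delta g)_l$.

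Consequently the summands of $\mathcal S(g)$ are conditionally independent and centered, and
$$\mathbb E\,\mathcal S(g)^2\le\mathbb E\sum_le^{-|\theta_l|}\,\lambda^2(\Delta g)_l^2.$$
The conditional mean of $\psi(\theta_l)$ is at most $C(1+|\theta_l|)e^{-|\theta_l|}$. The first two claims now follow from (7).

If $g$ is a derivative of $c_B$ in $B$ of a fixed order, with $\|B\|_F\le1$, then $\lambda|(\Delta g)_l|\le C\beta$ by (3). Hence $\mathbb E\,\mathcal S(g)^2\le Cn\beta$. Apply the Sobolev embedding $W^{m,2}\subset C^1$, with $m>d^2/2+1$, to $B\mapsto\mathcal S(c_B)$ on the Frobenius unit ball. This gives the third claim. ∎

Put
$$t=\|\hat A-A\|_F,\qquad\alpha=\hat b/b-1,\qquad x=|\alpha|+\beta t.$$
Let $\hat\theta_l=\lambda\hat b(\Delta c_{\hat A})_l$, so that
$$\hat\theta_l-\theta_l=\alpha\theta_l+\lambda\hat b\,\Delta(c_{\hat A}-c_A)_l.\tag{8}$$
Let $D(\theta,\theta')=\psi(\theta')-\psi(\theta)-\psi'(\theta)(\theta'-\theta)\ge0$. The inequality $\mathcal L(\hat b,\hat A)\le\mathcal L(b,A)$, Lemma 12 and Markov's inequality show that, with probability at least $1-\delta/2$,
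$$\sum_lD(\theta_l,\hat\theta_l)\le C\sqrt{n/\beta}\;x,\qquad\mathcal L(\hat b,\hat A)\le Cn/\beta.\tag{9}$$
We apply Proposition 11 with $\delta/2$ and $B=\hat A$, in two cases separated by a large constant $C_1$.

*Case $n/\beta\ge C_1$.* Take $\epsilon=\kappa/\beta$, so that each family has at least $\kappa^2n/\beta$ twins.

Under alternative (i), choose the sign of $\alpha$. The twins of that family have $\theta_l\in[\kappa/L,2L\kappa]$. The two terms of (8) have the same sign, so $|\hat\theta_l-\theta_l|\ge\kappa x/L$. Since $\psi''$ is bounded below near these $\theta_l$, convexity gives $D(\theta_l,\hat\theta_l)\ge\kappa'\min(x^2,x)$.

Under alternative (ii), $\theta_l\ge0$ and $\hat\theta_l\le-\kappa\beta/L$. Then $D(\theta_l,\hat\theta_l)\ge D(0,\hat\theta_l)\ge\kappa'\beta$. Since $x\le C\beta$, the same lower bound holds after decreasing $\kappa'$.

In both situations, (9) gives $\min(x,1)\le C\sqrt{\beta/n}$. For large $C_1$ the right side is below one. Therefore $|\alpha|\le C\sqrt{\beta/n}$ and $t\le C/\sqrt{n\beta}$.

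*Case $n/\beta<C_1$.* The bound on $\hat b$ is trivial. Take $\epsilon=C/n$, and suppose $t\ge4\epsilon/\kappa$. Under either alternative, some twin has $\Delta c_{\hat A}\le-\kappa th^2/2$. Since $\psi(\theta)\ge-\theta$, (9) gives
$$\frac{\kappa\beta t}{2L}\le\mathcal L(\hat b,\hat A)\le\frac{Cn}\beta.$$
Thus $t\le Cn/\beta^2\le CC_1^2/n$.

Together with (4), the two cases prove the theorem. ∎

### 5.4 Proof of Theorem 4

Apply Proposition 11 with $\delta/2$ and $\epsilon=C_2(k+1)/(q^2n)$, where $C_2$ is large. If $\epsilon>\kappa$ or $\tau>h$, the claim is trivial.

The twins of a family are disjoint, so they are fully recorded independently, each with probability $q^2$. The expected number recorded is at least $\kappa C_2(k+1)$. By Chebyshev's inequality, with probability at least $1-\delta/2$, every family retains more than $2k$ twins.

Let $B$ be compatible. Every family then contains a recorded twin in which neither record was replaced or discarded. Its features have moved by at most $2\tau$ in total, which changes $\Delta c_B$ by at most $C\tau h$. Its original value therefore satisfies $\Delta c_B\ge-C\tau h$.

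Alternative (i), with the negative sign, gives $\kappa\|B-A\|_F\le2\epsilon+C\tau/h$. Alternative (ii) gives $\tau/h\ge\kappa/C$. Since $1/h\le n^{1/d}$, the claim follows in both cases. ∎

## 6 Derivation of the Lower Bound

Let $f(s)=-s$ and let both marginals be uniform. For $t\in[0,1]$, set
$$M_t=\operatorname{diag}(1+t,1,\dots,1),\qquad b_t=\|M_t\|_F,\qquad A_t=M_t/b_t.$$
These parameters are admissible because $L\ge d\ge3$, and $\|A_t-A_{t'}\|_F\ge\kappa|t-t'|$.

Let $\mathbb P_{t,\lambda}$ be the law of $(U,V,\sigma)$. Up to terms independent of $\sigma$, the total cost is $\mathcal H(\sigma)+t\mathcal R(\sigma)$, where
$$\mathcal H(\sigma)=\tfrac12\sum_i|u_i-v_{\sigma(i)}|^2,\qquad\mathcal R(\sigma)=\tfrac12\sum_i\big(u_i^{(1)}-v_{\sigma(i)}^{(1)}\big)^2\le\mathcal H(\sigma),$$
and the superscript denotes the first coordinate.

We use one result on random matching. For independent uniform samples on $[0,1]^d$ with $d\ge3$,
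$$\mathbb E\min_\sigma\mathcal H(\sigma)\le Cn^{1-2/d};\tag{10}$$
see Goldman and Trevisan (2021).

### 6.1 Information at Finite Regularization

**Lemma 13.** *For finite $\lambda$, we have $\lambda\,\mathbb E_{0,\lambda}\mathcal H\le Cn\beta$.*

**Proof.** Write $Z_\lambda=\sum_\sigma e^{-\lambda\mathcal H(\sigma)}$. Jensen's inequality, given the features, yields
$$\tfrac\lambda2\,\mathbb E_{0,\lambda}\mathcal H\le\mathbb E\log Z_{\lambda/2}-\mathbb E\log Z_\lambda.$$
Since $\lambda^{-1/2}\le h$,
$$\mathbb E\log Z_{\lambda/2}\le\log\mathbb EZ_{\lambda/2}\le n\log(Cnh^d).$$

For a lower bound on $Z_\lambda$, start from an optimal assignment and permute the users within each cell. If the cells contain $n_1,n_2,\dots$ users, this produces $\prod_jn_j!\ge(nh^d/e)^n$ assignments, by convexity of $x\log x$. Each has $\mathcal H\le2\min\mathcal H+dnh^2$. By (10) and $n^{-1/d}\le h$,
$$\mathbb E\log Z_\lambda\ge n\log(nh^d/e)-Cn\beta.$$
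Subtract, and use $\beta\ge1$. ∎

### 6.2 Freezing

**Proposition 14.** *For all $t\in[0,1]$ and finite $\lambda$,*
$$\operatorname{TV}(\mathbb P_{t,\lambda},\mathbb P_{t,\infty})\le Cn/\beta.$$

**Proof.** We may assume $\beta>4$, so that $h\le2n^{-1/d}$. Let $\sigma,\sigma'$ be conditionally independent draws from (1). The distance equals $\mathbb E[1-\max_\sigma\mathbb P(\sigma\mid U,V)]$, which is at most $\mathbb P(\sigma\ne\sigma')$.

*Long exchanges.* Condition on all features except $u_1=x$. The probabilities of its partners have the form $p_j(x)=e^{\lambda(x^\top M_tv_j+w_j-\phi(x))}$. The normalizer satisfies
$$|\nabla\phi|\le C,\qquad\nabla^2\phi=\lambda\operatorname{Cov}_p(M_tv_j).$$
The divergence theorem gives $\int_\Omega\operatorname{tr}\nabla^2\phi\le C$, and hence
$$\mathbb E|v_{\sigma(1)}-v_{\sigma'(1)}|^2\le C/\lambda.$$
The same holds with the sides exchanged. By Markov's inequality and a union bound, except with probability $Cn/\beta$, the two partners of every user and of every item are within $h/8$ of each other.

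*Short exchanges.* If this holds and $\sigma\ne\sigma'$, the two matchings differ along an alternating cycle. By symmetry, at the cost of a factor two, we may suppose that $\sigma'$ is at least as costly as $\sigma$ on that cycle.

List the $\sigma$-couples of the cycle as $z_1,\dots,z_m$, with $m\ge2$, so that $\sigma'$ gives item $v_{l-1}$ to user $u_l$, where $v_0=v_m$. Consecutive users and consecutive items are within $h/8$, and
$$\Gamma=\sum_{l=1}^mu_l^\top M_t(v_l-v_{l-1})\ge0.$$
Given $\mathbf z$, the probability that $\sigma'$ contains this cycle is at most $e^{-\lambda\Gamma}$. Indeed, undoing the exchange is an injection that multiplies the weight by $e^{\lambda\Gamma}$.

There are at most $n^m$ choices of indices, and we apply (2) to each. The function $\Gamma$ is affine in $u_m$, with slope at least $|v_m-v_{m-1}|$. Integrating $e^{-\lambda\Gamma}\mathbf 1_{\Gamma\ge0}$ first in $u_m$ and then in $v_m$ gives at most
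$$Ch^{2d-2}/\lambda\le C/(n^2\beta).$$
Each of $z_2,\dots,z_{m-1}$ contributes volume at most $(h/4)^{2d}\le4^{-d}n^{-2}$. The total probability is thus at most
$$2\sum_{m\ge2}n^{2m-1}\,(4^{-d}n^{-2})^{m-2}\,\frac C{n^2\beta}\le\frac{Cn}\beta.\qquad∎$$

### 6.3 Proof of Theorem 3

Let $\lambda$ be finite. The law of the features does not depend on $t$. Therefore, for $t<t'$,
$$\operatorname{KL}(\mathbb P_{t,\lambda}\|\mathbb P_{t',\lambda})+\operatorname{KL}(\mathbb P_{t',\lambda}\|\mathbb P_{t,\lambda})=\lambda(t'-t)\big(\mathbb E_{t,\lambda}\mathcal R-\mathbb E_{t',\lambda}\mathcal R\big).$$
Sum this over consecutive points of $\{0,1/N,\dots,1\}$. The right side telescopes. By Lemma 13, some consecutive pair has divergence at most $Cn\beta/N^2$. Choose $N\asymp\sqrt{n\beta}$ with a large constant. Pinsker's inequality then gives $t,t'$ with
$$\operatorname{TV}(\mathbb P_{t,\lambda},\mathbb P_{t',\lambda})\le\tfrac18,\qquad\|A_t-A_{t'}\|_F\ge\frac\kappa{\sqrt{n\beta}}.\tag{11}$$

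Fix a large constant $C_3>4$. If $\beta\le C_3n$, the separation in (11) is at least a constant multiple of $\varepsilon_{n,\lambda}$.

If $\beta>C_3n$, including the case $\lambda=\infty$, apply (11) at $\lambda_0=C_3n/h^2$. This value has the same $h$ and satisfies $\lambda_0h^2=C_3n$, so the resulting matrices are separated by $\kappa/(\sqrt{C_3}\,n)$. By Proposition 14 and the triangle inequality,
$$\operatorname{TV}(\mathbb P_{t,\lambda},\mathbb P_{t',\lambda})\le\frac18+\frac{4C}{C_3}\le\frac12.$$

In both cases we have two parameters at distance at least $\kappa\varepsilon_{n,\lambda}$ whose laws are within total variation $1/2$. Any test between them errs with probability at least $1/4$ under one of the two. Applying this to the test that selects the matrix closer to $\tilde A$ proves the theorem. ∎

## 7 Conclusion

One finite market determines the direction of the interaction matrix at every level of regularization. For bilinear costs we have found the minimax rate, which moves from $n^{-1/2}$ to $n^{-1}$ through two transitions. The same guarantee holds for nonlinear kernels, and it does not depend on whether the population plan identifies the cost.

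Several questions remain. The lower bound is a worst-case statement for the linear link, and particular marginals may permit faster rates. We have not shown that the dependence on $k$, $q$ and $\tau$ in Theorem 4 is optimal. Our constants are for fixed $d$ and are not explicit. Finally, we do not treat feature spaces of unequal dimensions, or the case $d=2$, where (10) acquires a logarithm.

## Appendix A. Proof of Lemma 5

A term on the left side is a pair of matchings, one on the enlarged lists and one on $(U,V)$. Their union consists of alternating cycles, doubled edges, and two paths whose endpoints are $u,u',v,v'$.

The path from $u$ begins and ends with an edge of the larger matching. It has odd length, so it ends at $v$ or $v'$. Exchange the two matchings along this path. The result is a term of the first product on the right if the path ends at $v$, and of the second product otherwise.

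The weight is unchanged, and repeating the exchange recovers the original pair. The map is therefore a weight-preserving injection. ∎

## Appendix B. Proof of Lemma 9

For $v\ne0$, let $\Pi_v$ be the orthogonal projection onto $v^\perp$. For a traceless matrix $N$ with $\|N\|_F=1$, define
$$\chi(N,v,w)=\min_{\gamma\in\mathbb R}\|\Pi_v(N-\gamma I)\Pi_w\|.$$
Since $d\ge3$, we have $\|\Pi_v\Pi_w\|=1$. The minimizing $\gamma$ is therefore bounded, and $\chi$ is continuous.

Suppose $\chi(N,v,w)=0$. Then some $N-\gamma I\ne0$ maps $w^\perp$ into $\mathbb Rv$. Its rank is at most $2<d$, so $\gamma$ is an eigenvalue of $N$. If the image of $w^\perp$ is nonzero, $v$ lies in the range of $N-\gamma I$. Otherwise $w$ lies in its row space.

Thus, for each $N$, there is a union of at most $2d$ hyperplanes through the origin such that $\chi>0$ whenever $v$ and $w$ avoid it. Fix $\omega>0$. For a given $N$, the function $\chi$ has a positive minimum over unit vectors at distance at least $\omega$ from this union. By continuity, the same union works on a neighborhood of $N$. A finite cover gives a constant $\kappa(\omega)>0$ such that every $N$ has a union of at most $2d$ hyperplanes with $\chi\ge\kappa(\omega)$ for such vectors.

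Now assume $B\ne A$, and write $A^{-1}B=\alpha I+t'N$, with $N$ as above and $t'>0$. Then
$$t'\ge\|B-\alpha A\|_F\ge\tfrac12\|B-A\|_F\|B+A\|_F\ge\tfrac{\kappa_0}2\|B-A\|_F.$$
Differentiation gives
$$-H_B(u,v)=f'(u^\top Bv)\,B+f''(u^\top Bv)\,Bv\,u^\top B.$$
Put $w=B^\top u$. Multiplication on the right by $\Pi_w$ removes the rank-one term of $H_B$. Multiplication on the left by $\Pi_vA^{-1}$ removes that of $H_A$. For every $\gamma$ there is therefore a $\gamma'$ with
$$-\Pi_vA^{-1}(H_B-\gamma H_A)\Pi_w=f'(u^\top Bv)\,t'\,\Pi_v(N-\gamma'I)\Pi_w.$$
It follows that
$$\|H_B-\gamma H_A\|\ge\kappa\,\kappa_0\,\|B-A\|_F\,\chi(N,v,w).$$

Let $T$ be the set of $v$ within $\omega\sqrt d$ of the hyperplanes, and $S$ the set of $u$ for which $B^\top u$ is within this distance. Outside these sets the normalized vectors are at distance at least $\omega$, because $|v|,|B^\top u|\le\sqrt d$. Both sets have measure $O(\omega)$. Taking $\omega$ small proves the lemma. ∎

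## Appendix C. Proof of Lemma 10

Write $z'=z+r(\xi,\eta)$ with $|\xi|,|\eta|\le1$, and put $H=H_A(z)$. By (3), the function $F(\xi,\eta)=r^{-2}\Delta c_A$ equals $\xi^\top H\eta+O(r)$. By Lemma 1 it is $\Lambda$-Lipschitz in each argument. The density of $\rho$ is at least $L^{-2}$, so it suffices to bound volumes in $(\xi,\eta)$.

*(a)* Put $E=H_g(z)$. If $E\eta\in\mathbb RH\eta$ for all $\eta$, then $H^{-1}E$ is a scalar matrix, which is excluded. The admissible pairs $(H,E)$ lie in a compact set on which this remains excluded. There are therefore $\xi_0,\eta_0$ of norm $1/2$ with
$$\xi_0^\top H\eta_0=0,\qquad\xi_0^\top E\eta_0\ge\kappa',$$
where $\kappa'>0$ is uniform. Choose a constant $s\le1/8$ such that $\xi^\top E\eta\ge\kappa'/2$ within distance $2s$ of $(\xi_0,\eta_0)$. For small $r$, we have $r^{-2}\Delta g\ge\kappa'/4$ there.

Let $\mathbf n=H\eta_0/|H\eta_0|$, and note that $|H\eta_0|\ge1/(2\Lambda)$. Choose a constant $s'$ much smaller than $s$, and let $r$ be small. For every $\zeta\perp\mathbf n$ with $|\zeta|\le s'$ and every $\eta$ with $|\eta-\eta_0|\le s'$, the function
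$$y\mapsto F(\xi_0+\zeta+y\mathbf n,\ \eta)$$
is negative at $y=-s$ and exceeds $s/(4\Lambda)$ at $y=s$. If $2\gamma\le s/(4\Lambda)$, it takes values in $[\gamma,2\gamma]$ on a set of length at least $\gamma/\Lambda$. Integrating over $\zeta$ and $\eta$ proves (a).

*(b)* Choose $\xi_0\perp Av$ of norm $1/2$, and let $s=u^\top Av$. The formula for $H_B$ in Appendix B gives
$$\xi_0^\top H_A(z)=-f'(s)\,\xi_0^\top A,\qquad\xi_0^\top H_{-A}(z)=f'(-s)\,\xi_0^\top A.$$
The derivative $f'$ has constant sign on $[-d,d]$. Take $\eta_0$ of norm $1/2$ in the direction of $H^\top\xi_0$. Then
$$\xi_0^\top H_A(z)\eta_0\ge\kappa',\qquad\xi_0^\top H_{-A}(z)\eta_0\le-\kappa'$$
for a uniform $\kappa'>0$. For small $r$, (3) gives the required inequalities on a ball of fixed radius around $(\xi_0,\eta_0)$. ∎
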